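\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\iv}[1]{\langle #1\rangle}

\title{Model Reprogramming Simplified: A Back-Propagation Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Reprogramming (MR) solves a new task by placing a trainable layer on each side of a frozen source model. The main result of Chung et al.\ (2025) bounds every eigenvalue of the Neural Tangent Kernel (NTK) of the reprogrammed model, from above and below, in terms of the source model. We give a short proof with the same hypotheses and constants. We back-propagate one eigenvector and record how each factor changes its squared length. Both bounds come out of a single pass, and the proof takes one display for each trainable layer. The two original corollaries follow, one under a weaker assumption and the other with a better constant. We also show that the accompanying lower bound on the empirical risk is false as printed, and prove its correct form.
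\end{abstract}

\section{Introduction}

A pre-trained model can be reused without changing its weights. In Model Reprogramming (MR), one learns only a transformation of its inputs and a mapping of its outputs \citep{elsayed,chen}. Experiments show that better source models tend to give better reprogrammed models, and it is natural to ask why.

\citet{chung} answer through the Neural Tangent Kernel (NTK). Their Theorem~1 relates the training error of kernel regression to the spectrum of the kernel. Their main result, which is the part specific to MR, bounds that spectrum in terms of the source model. It has one half for each trainable layer (their Theorems~2 and~3), and each half has a corollary involving the source kernel matrix.

The original proof expands the kernel matrices into products, optimizes over the unit sphere separately for each of four bounds, and assembles the pieces by further eigenvalue inequalities. Most of this can be avoided. An eigenvalue of an NTK is the squared length of one gradient. Back-propagation computes that gradient by multiplying a unit vector by three matrices in turn, and each multiplication scales the squared length by a number in a known interval. The product of the three intervals is exactly the claimed range.

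This paper makes three contributions. (1) We prove Theorems~2 and~3 of \citet{chung}, their corollaries and the combined bound, all at full strength, from the chain rule and a two-line lemma. (2) We read two improvements off the shorter proof: Corollary~1 needs only a checkable condition on small matrices, and Corollary~2 holds with the largest source eigenvalue in place of the smallest. (3) We correct their Theorem~1. Theorems~1--3, Corollaries~1--2 and Assumptions~1--3 keep their original numbers. We do not treat the generalization bound in their appendix, on which none of these results depends.

\section{Preliminaries and Related Works}

\paragraph{Model Reprogramming}
The source model $f_S:\R^{d_S}\to\R^{c_S}$ is trained on $N_S$ inputs $X_S$ with labels $Y_S\in\R^{N_S\times c_S}$. The target data are inputs $X_T=(x_1,\dots,x_{N_T})$ with labels $Y_T\in\R^{N_T\times c_T}$. The target model is
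\[
f_T=b\circ f_S\circ a,
\]
where the input transformation layer $a:\R^{d_T}\to\R^{d_S}$ has parameters $\theta_A$ and $b:\R^{c_S}\to\R^{c_T}$ is the output mapping.

Other theories of MR use representation alignment \citep{yang}, the structure of two-layer ReLU networks \citep{englert}, or counts of reachable label patterns \citep{ye}. For the spectral bounds considered here, the only earlier proof we know is that of \citet{chung}.

\paragraph{Reproducing Kernel Hilbert Space}
Let $k(z,z')=\Phi(z)^T\Phi(z')$ be a kernel with feature map $\Phi$ of dimension $p$. The columns of $\Phi(X_S)$ are the features of the source inputs. We write
\[
K_S=\Phi(X_S)^T\Phi(X_S),\qquad \kappa_-=\lmin[K_S],\qquad \kappa_+=\lmax[K_S].
\]
All norms are Euclidean or Frobenius. We allow $p=\infty$, in which case transposes are adjoints and matrix norms are Hilbert--Schmidt norms. Every operator below has finite rank, so the proofs are unchanged.

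\paragraph{Neural Tangent Kernel}
The following notion is due to \citet{jacot}.

\begin{definition}[Neural Tangent Kernel]\label{def:ntk}
The NTK matrix of a model $f$ with respect to parameters $\theta$ has blocks $\nabla_\theta f(x_s)[\nabla_\theta f(x_t)]^T$ for $1\le s,t\le N_T$.
\end{definition}

We omit the argument $(X_T,X_T)$. Thus $\hat\Theta_T$ is the NTK matrix of $f_T$ with respect to all trainable parameters, $\hat\Theta_T^A$ is that of $f_T$ with respect to $\theta_A$, and $\hat\Theta_A$ is that of $a$. Parameters are fixed at any point where the derivatives in question exist. In the wide regime, \citet{chung} identify $\hat\Theta_T$ with $\Theta_T\otimes I_{c_T}$ for an $N_T\times N_T$ kernel matrix $\Theta_T$. We use this identification only in statements about $\Theta_T$.

Reading the quadratic form of an NTK as a squared gradient norm is standard. See \citet{liu}, who also bound the smallest NTK eigenvalue of transformed and composed models. The idea that a congruence scales eigenvalues by factors from a known interval goes back to \citet{ostrowski} and was extended by \citet{higham}. We borrow these viewpoints, but do not rely on the theorems of those papers.

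\section{Theoretical Framework}

We keep upper and lower bounds together. For a positive semi-definite matrix $H$, let
\[
\iv{H}=\big[\lmin[H],\ \lmax[H]\big].
\]
Intervals in $[0,\infty)$ are added, multiplied and scaled endpoint by endpoint. Our only estimate is Rayleigh's classical one, in the following form.

\begin{lemma}\label{lem}
For any matrices $Z$ and $M$ whose product is defined, $\|ZM\|^2\in\iv{MM^T}\,\|Z\|^2$.
\end{lemma}

The proof is in Appendix~\ref{app:lem}. In words, the rightmost factor of a product can be deleted at the price of its interval. No assumption on shape or rank is needed.

To apply the lemma to an NTK, take $V\in\R^{N_T\times c_T}$ with rows $v_t$, and form the scalar
\[
\ell_V=\sum_t v_t f_T(x_t).
\]
Let $v=(v_1,\dots,v_{N_T})$ be $V$ written as one row. Definition~\ref{def:ntk} says that
\begin{equation}\label{eq:form}
v\,\hat\Theta_T^A\,v^T=\|\nabla_{\theta_A}\ell_V\|^2,
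\qquad
v\,\hat\Theta_T\,v^T=\|\nabla_{\theta_A}\ell_V\|^2+\|\nabla_b\ell_V\|^2 .
\end{equation}
When $v$ is a unit eigenvector of either matrix, the corresponding expression is its eigenvalue.

\subsection{Empirical Risk of MR}

As in \citet{chung}, the empirical risk is that of kernel ridge regression with parameter $\sigma>0$:
\[
\mathcal L_{\mathrm{ER}}=\frac1{N_T}\big\|Y_T-\Theta_T(\Theta_T+\sigma I)^{-1}Y_T\big\|^2 .
\]

\begin{theorem}[Bound of Empirical Risk, corrected]\label{thm:risk}
We have
\[
\Big(\frac{\sigma}{\sigma+\lmax[\Theta_T]}\Big)^2\frac{\|Y_T\|^2}{N_T}
\le\mathcal L_{\mathrm{ER}}\le
\Big(\frac{\sigma}{\sigma+\lmin[\Theta_T]}\Big)^2\frac{\|Y_T\|^2}{N_T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:risk}.

\paragraph{Summary and Remark}
The original statement has the two fractions in parentheses without their squares. Its upper bound follows from Theorem~\ref{thm:risk}, since the fractions are at most $1$. Its lower bound is false, and Section~\ref{sec:num} gives a counterexample. The explanation of MR in \citet{chung} uses only the upper bound, so it is unaffected by this error. The squared form is not new: for scalar outputs it is Theorem~5 of \citet{afzal}.

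\section{Relation between the Target NTK and the Source Model}

We work under the original standing assumption.

\begin{assumption}\label{as:ntk}
For some $\sigma_S>0$, the source model is $f_S(z)^T=k(z,X_S)RY_S$, where $R=(K_S+\sigma_SI)^{-1}$. The output mapping is a matrix $b\in\R^{c_T\times c_S}$, parameterized by its entries.
\end{assumption}

\citet{chung} also take $k$ to be an NTK, which we will not need.

\subsection{NTK Induced by Input Transformation Layer}

Put
\[
D_t=\nabla\Phi(a(x_t)),\qquad \Theta_S^b=bY_S^TRK_SRY_Sb^T .
\]
In the original notation, $D_tD_t^T$ is $\hat\Theta_S^A(x_t,x_t)$.

\begin{theorem}\label{thm:A}
Under Assumption~\ref{as:ntk}, every eigenvalue $\lambda$ of $\hat\Theta_T^A$ satisfies
\begin{align*}
\lambda&\le\lmax[\Theta_S^b]\cdot\max_t\lmax[D_tD_t^T]\cdot\lmax[\hat\Theta_A],\\
\lambda&\ge\lmin[\Theta_S^b]\cdot\min_t\lmin[D_tD_t^T]\cdot\lmin[\hat\Theta_A].
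\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:A}. The three factors are the three stages of the backward pass: from outputs to source features, from features to source inputs, and from source inputs to $\theta_A$. One more assumption makes the role of $K_S$ explicit.

\begin{assumption}\label{as:A}
For some $c_A>0$ and all $t$, we have $\lmin[D_tD_t^T]\ge c_A(\kappa_++\sigma_S)$.
\end{assumption}

\begin{corollary}\label{cor:A}
Under Assumptions~\ref{as:ntk} and~\ref{as:A}, every eigenvalue $\lambda$ of $\hat\Theta_T^A$ satisfies
\[
\lambda\ge\lmin[bY_S^TY_Sb^T]\cdot\frac{c_A\,\kappa_-}{\kappa_-+\sigma_S}\cdot\lmin[\hat\Theta_A].
\]
\end{corollary}

The proof is in Appendix~\ref{app:corA}. The original statement prints $\sigma$ in the denominator, but the last line of its proof shows that $\sigma_S$ is meant.

\subsection{NTK Induced by Output Mapping}

Put $G=k(a(X_T),X_S)$. The matrix $F=GRY_S$ has rows $f_S(a(x_t))^T$, and the kernel matrix of the output mapping is $\Theta_T^B=FF^T$.

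\begin{theorem}\label{thm:B}
Under Assumption~\ref{as:ntk}, every eigenvalue $\lambda$ of $\Theta_T^B$ satisfies
\begin{align*}
\lambda&\le\lmax[GG^T]\cdot\lmax[R^2]\cdot\lmax[Y_SY_S^T],\\
\lambda&\ge\lmin[GG^T]\cdot\lmin[R^2]\cdot\lmin[Y_SY_S^T].
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:B}.

\begin{assumption}\label{as:B}
For some $c_B>0$, we have $\lmin[GG^T]\ge c_B\kappa_+^2$.
\end{assumption}

\begin{corollary}\label{cor:B}
Under Assumptions~\ref{as:ntk} and~\ref{as:B}, every eigenvalue $\lambda$ of $\Theta_T^B$ satisfies
\[
\lambda\ge c_B\Big(\frac{\kappa_+}{\kappa_++\sigma_S}\Big)^2\lmin[Y_SY_S^T]
\ge c_B\Big(\frac{\kappa_-}{\kappa_-+\sigma_S}\Big)^2\lmin[Y_SY_S^T].
\]
\end{corollary}

The proof is in Appendix~\ref{app:corB}. The last expression is the original bound. The middle one shows that, once Assumption~\ref{as:B} holds, the smallest source eigenvalue is not needed.

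\subsection{NTK of the Target Model}

When both layers are trained, the two intervals add.

\begin{corollary}\label{cor:sum}
Under Assumption~\ref{as:ntk}, every eigenvalue of $\hat\Theta_T$, and in the wide regime every eigenvalue of $\Theta_T$, lies in $\iv{\hat\Theta_T^A}+\iv{\Theta_T^B}$.
\end{corollary}

The proof is in Appendix~\ref{app:sum}. This is the pair of bounds in Section~4.3 of \citet{chung}. Theorems~\ref{thm:A} and~\ref{thm:B} bound its endpoints, and Theorem~\ref{thm:risk} then bounds the empirical risk.

\paragraph{Comparison with the Original Proof}
The original proof is also elementary, and we use its factorizations of the Jacobians. The gain is that the following steps disappear.
\begin{enumerate}
\item The two block-diagonal matrices built for Theorem~2, and the computation of their Gram matrices and spectra. We sum over samples instead.
\item The four separate chains of suprema and infima. We fix one vector and obtain both bounds at once.
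\item The product inequality $\lmin[HH']\ge\lmin[H]\lmin[H']$, used in both corollaries, and the detour through $K_S^{-2}$ in Corollary~2. That inverse need not exist under the assumptions.
\item The spectrum of a tensor product (their Proposition~1) and the eigenvalue inequalities for a sum. In Eq.~\eqref{eq:form} we only add two numbers.
\end{enumerate}

The remaining estimate, Lemma~\ref{lem}, is common to both proofs. It is itself a special case of Theorem~\ref{thm:A}, so every proof must establish it. To see this, take $\Phi(z)=z$, a single source input $z$ of norm $1$ with label $1+\sigma_S$, a single target input, $b=1$ and $a(x)=M\theta_A$. Then $\Theta_S^b=1$, $D_1=I$ and $\hat\Theta_A=MM^T$, and the theorem reads $\|z^TM\|^2\in\iv{MM^T}$. Scaling and summing over the rows of $Z$ gives the lemma.

\paragraph{Discussion and Implication of Assumptions}
The lower bounds, in the original and here, can vanish for reasons of rank. First, $D_tD_t^T$ has rank at most $d_S$, so Assumption~\ref{as:A} fails whenever $p>d_S$. Second, $\lmin[Y_SY_S^T]=0$ whenever $N_S>c_S$. Third, $\lmin[\hat\Theta_A]=0$ whenever $a$ has fewer than $N_Td_S$ parameters. \citet{chung} also point out that Assumption~\ref{as:A} cannot be checked in practice, because $\Phi$ is not unique.

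Following a single vector removes the first obstruction and the dependence on $\Phi$, since $D_t$ acts only on vectors that arrive from the output. Let $J_t=b\,\nabla f_S(a(x_t))$.

\begin{corollary}\label{cor:weak}
Corollary~\ref{cor:A} remains true if Assumption~\ref{as:A} is replaced by
\begin{equation}\label{eq:weak}
J_tJ_t^T-c_A(\kappa_++\sigma_S)\,\Theta_S^b\quad\text{is positive semi-definite for every }t.
\end{equation}
Assumption~\ref{as:A} implies \eqref{eq:weak} with the same $c_A$. Moreover, \eqref{eq:weak} holds for some $c_A>0$ whenever every $J_t$ has rank $c_T$.
\end{corollary}

The proof is in Appendix~\ref{app:weak}. The matrices in \eqref{eq:weak} have size $c_T\times c_T$ and are computed from $k$ without choosing a feature map. The second and third obstructions remain.

\section{A Numerical Example}\label{sec:num}

The following example can be checked by hand. Inputs and labels are scalars, and $\Phi(z)=(1,z)^T$, so that $k$ is the NTK of an affine model. Take the single source pair $(1,3)$ and $\sigma_S=1$. Then $K_S=2$ and $f_S(z)=1+z$. Take the single target pair $(0,1)$, $b=1$, and $a(x)=x+\theta_A$ at $\theta_A=0$. We obtain
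\[
\hat\Theta_A=J_1=G=1,\qquad \Theta_S^b=2,\qquad \hat\Theta_T^A=\Theta_T^B=1,\qquad \Theta_T=2 .
\]

\paragraph{Eigenvalue Spectrum of NTK}
Assumption~\ref{as:A} fails, since $D_1D_1^T$ has eigenvalues $0$ and $1$. Condition~\eqref{eq:weak} holds with $c_A=1/6$, and Corollary~\ref{cor:weak} gives $\hat\Theta_T^A\ge 9\cdot\frac16\cdot\frac23=1$. Assumption~\ref{as:B} holds with $c_B=1/4$, and Corollary~\ref{cor:B} gives $\Theta_T^B\ge\frac14\cdot\frac49\cdot9=1$. Both bounds are attained.

\paragraph{Empirical Risk}
With $\sigma=2$, the ridge prediction is $1/2$, so $\mathcal L_{\mathrm{ER}}=1/4$, as Theorem~\ref{thm:risk} requires. The lower bound printed in \citet{chung} would give $\mathcal L_{\mathrm{ER}}\ge1/2$.

\section{Conclusion}

The spectral bounds of \citet{chung} describe how the length of one vector changes during back-propagation. Proving them in this way takes one display per trainable layer and loses nothing in hypotheses or constants. It also shows which part of each additional assumption is used, which leads to the stronger forms of both corollaries.

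\appendix
\section{Appendix}

\subsection{Lemma 1 and Its Proof}\label{app:lem}
\begin{proof}
Let $(e_j)$ be an orthonormal eigenbasis of $MM^T$, with eigenvalues $\mu_j\in\iv{MM^T}$. Then $\|ZM\|^2=\operatorname{tr}(ZMM^TZ^T)=\sum_j\mu_j\|Ze_j\|^2$, while $\|Z\|^2=\sum_j\|Ze_j\|^2$.
\end{proof}

\subsection{Theorem 1 and Its Proof}\label{app:risk}
\begin{proof}
The residual is $MY_T$ for the symmetric matrix $M=\sigma(\Theta_T+\sigma I)^{-1}$. By Lemma~\ref{lem},
\[
N_T\mathcal L_{\mathrm{ER}}=\|Y_T^TM\|^2\in\iv{M^2}\,\|Y_T\|^2 .
\]
The eigenvalues of $M^2$ are $\sigma^2/(\sigma+\mu)^2$, where $\mu$ runs over those of $\Theta_T$.
\end{proof}

\subsection{Theorem 2 and Its Proof}\label{app:A}
\begin{proof}
Put $P=bY_S^TR\,\Phi(X_S)^T$, so that $f_T(x)=P\,\Phi(a(x))$ and $PP^T=\Theta_S^b$. Let $A_t=\nabla_{\theta_A}a(x_t)$, and let $\mathcal D$ be the smallest interval containing every $\iv{D_tD_t^T}$. Take a unit eigenvector $v$ for $\lambda$. By Eq.~\eqref{eq:form}, the chain rule and Lemma~\ref{lem},
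\begin{equation}\label{eq:pass}
\lambda=\Big\|\sum_tv_tPD_tA_t\Big\|^2
\in\iv{\hat\Theta_A}\sum_t\|v_tPD_t\|^2
\subseteq\iv{\hat\Theta_A}\,\mathcal D\,\|VP\|^2
\subseteq\iv{\hat\Theta_A}\,\mathcal D\,\iv{\Theta_S^b}.
\end{equation}
In the first use of the lemma, $Z$ is the row $(v_tPD_t)_t$ and $M$ is the vertical stack of the $A_t$, so $MM^T=\hat\Theta_A$. In the second, $M=D_t$ in each summand, and $\sum_t\|v_tP\|^2=\|VP\|^2$. In the third, $M=P$ and $\|V\|=1$. The endpoints of the last interval are the two claimed bounds.
\end{proof}

\subsection{Corollary 1 and Its Proof}\label{app:corA}
\begin{proof}
Stopping Eq.~\eqref{eq:pass} one step early and using Assumption~\ref{as:A} gives
\begin{equation}\label{eq:early}
\lambda\ge\lmin[\hat\Theta_A]\cdot c_A(\kappa_++\sigma_S)\cdot\|VP\|^2 .
\end{equation}
Deleting the factors $R\,\Phi(X_S)^T$ and $bY_S^T$ of $P$ by Lemma~\ref{lem} gives $\|VP\|^2\in\iv{RK_SR}\iv{bY_S^TY_Sb^T}$. Each eigenvalue of $RK_SR$ has the form
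\[
\frac{\mu}{\mu+\sigma_S}\cdot\frac1{\mu+\sigma_S}\ge\frac{\kappa_-}{\kappa_-+\sigma_S}\cdot\frac1{\kappa_++\sigma_S},
\qquad \mu\in[\kappa_-,\kappa_+].
\]
Substitute into \eqref{eq:early} and cancel $\kappa_++\sigma_S$.
\end{proof}

\subsection{Theorem 3 and Its Proof}\label{app:B}
\begin{proof}
Let the row $u$ be a unit eigenvector of $FF^T$ for $\lambda$. Three uses of Lemma~\ref{lem} give
\[
\lambda=\|uGRY_S\|^2
\in\iv{Y_SY_S^T}\|uGR\|^2
\subseteq\iv{Y_SY_S^T}\iv{R^2}\|uG\|^2
\subseteq\iv{Y_SY_S^T}\iv{R^2}\iv{GG^T}.\qedhere
\]
\end{proof}

\subsection{Corollary 2 and Its Proof}\label{app:corB}
\begin{proof}
Substitute $\lmin[R^2]=(\kappa_++\sigma_S)^{-2}$ and Assumption~\ref{as:B} into Theorem~\ref{thm:B}. The second inequality holds because $\mu/(\mu+\sigma_S)$ increases on $[0,\infty)$.
\end{proof}

\subsection{Corollary 3 and Its Proof}\label{app:sum}
\begin{proof}
Since $\ell_V=\sum_tv_tb\,f_S(a(x_t))$, we have $\nabla_b\ell_V=V^TF$. For $\|V\|=1$, Eq.~\eqref{eq:form} and Lemma~\ref{lem} give
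\[
v\,\hat\Theta_T\,v^T=v\,\hat\Theta_T^A\,v^T+\|V^TF\|^2\in\iv{\hat\Theta_T^A}+\iv{\Theta_T^B}.
\]
For an eigenvalue of $\hat\Theta_T$, let $v$ be a unit eigenvector. For an eigenvalue of $\Theta_T$, let the first column of $V$ be a unit eigenvector and the other columns be zero. In both cases the left side is that eigenvalue.
\end{proof}

\subsection{Corollary 4 and Its Proof}\label{app:weak}
\begin{proof}
Since $J_t=PD_t$, condition~\eqref{eq:weak} says that $\|wPD_t\|^2\ge c_A(\kappa_++\sigma_S)\|wP\|^2$ for every row $w$. With $w=v_t$, the first step of Eq.~\eqref{eq:pass} then yields \eqref{eq:early}. This was the only use of Assumption~\ref{as:A} in Appendix~\ref{app:corA}. That assumption implies the condition by Lemma~\ref{lem}. Finally, if the finitely many matrices $J_tJ_t^T$ are positive definite, then \eqref{eq:weak} holds for all sufficiently small $c_A>0$.
\end{proof}

\end{document}
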